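\documentclass[9pt,shortpaper,web,twoside]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,cite}
\newtheorem{definition}{\bf Definition}
\newtheorem{Corollary}{\bf Corollary}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{prop}{\bf Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\title{Sharp Approximation Thresholds for Discounted Cost\\ in MDPs with Reachability Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how well the total discounted cost in a Markov decision process (MDP) can be minimized, in polynomial time, over the stationary deterministic policies that reach a target with maximum probability. Savas, Verginis, Hibbard, and Topcu proved that the exact problem is NP-complete and asked for better approximation guarantees. For costs in $[0,1]$ and discount factor $\beta$, we first give an algorithm with additive error $\beta^2/(1-\beta)$. We then prove that, for every fixed rational $\beta\in(0,1)$, every smaller constant error is NP-hard to achieve. The hardness extends to randomized stationary policies that reach the target in subexponential expected time. We also show that relaxing the constraint to a fixed fraction of the maximum probability raises the threshold to exactly $\beta/(1-\beta)$. Finally, for MDPs with bounded branching, we give an approximation scheme whose exponent is nearly optimal under the exponential time hypothesis.
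\end{abstract}

\section{Introduction}
An agent modeled by a Markov decision process (MDP) often has to complete a task while keeping its running costs low. A reachability constraint expresses the first requirement \cite{baier}, and a total discounted cost expresses the second \cite{puterman}. The two criteria act on different time scales. The cost is mostly decided in the first steps, whereas the constraint depends on the entire future.

Savas, Verginis, Hibbard, and Topcu \cite{savas} studied the minimization of the discounted cost over the policies that reach a target with maximum probability. They showed that an $\epsilon$-optimal \textit{randomized} stationary policy can be found efficiently \cite[Theorem 1]{savas}, and that the problem is NP-complete over stationary \textit{deterministic} policies \cite[Theorem 3]{savas}. With costs scaled to $[0,1]$, their reduction has an exponentially small gap for each fixed discount factor, so it excludes no constant additive error. They also gave an approximation algorithm, whose error bound grows with the largest expected duration of a feasible deterministic policy. They left open whether better guarantees are possible.

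In this paper, we close the gap between these two bounds for every discount factor.

Several other lines of work are related. Near-optimal policies that use randomization or memory are known for $\omega$-regular constraints \cite{hahn,zeitler}. Stationary deterministic policies are NP-hard to optimize under discounted constraints \cite{feinberg}, and they can be synthesized by mixed-integer programming \cite{dolgov,kalagarla}. The approximation schemes in \cite{mcmahan} produce deterministic policies, but these have memory and a finite horizon. The inapproximability results for stationary policies in \cite{lusena} rely on partial observability. We know of no earlier work that determines the approximability of the problem in \cite{savas}.

Let the costs lie in $[0,1]$ and let $\beta$ be the discount factor. Our first contribution is a polynomial-time algorithm with additive error $\beta^2/(1-\beta)$, independently of the size of the MDP (Theorem~\ref{thm_alg}). It optimizes the first two steps exactly by computing minimum-weight arborescences.

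Our second and main contribution is that this error is optimal unless P$=$NP (Theorem~\ref{thm_hard}). It is NP-hard to distinguish an optimal cost of at most $\epsilon$ from one of at least $\beta^2/(1-\beta)-\epsilon$. This strengthens \cite[Theorem 3]{savas} to a sharp threshold. The result also limits any improvement of \cite[Theorem 1]{savas}. An efficient algorithm that beats the threshold by randomizing must sometimes delay the arrival at the target for an exponentially long time, even when a nearly free deterministic policy arrives in linear time.

Our third contribution concerns policies that need only attain a fixed fraction $\rho\in(0,1)$ of the maximum probability. This problem is strictly harder to approximate, with threshold exactly $\beta/(1-\beta)$ (Theorem~\ref{thm_relax}).

Our fourth contribution concerns MDPs in which each action has boundedly many successors, such as deterministic MDPs and grid worlds. Here, for fixed $\beta$, every fixed error $\epsilon>0$ is achievable in polynomial time, and we prove nearly matching bounds on the degree of the polynomial (Theorem~\ref{thm_branch}).

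\section{Preliminaries}
\noindent\textbf{Notation:} We write $[k]:=\{1,\ldots,k\}$. All numerical data and all fixed parameters are rational.

\begin{definition}
An \textit{MDP} $\mathcal{M}=(S,s_1,\Act,\mathcal{P})$ has a finite state set $S$, an initial state $s_1$, and a finite action set $\Act$. An available action $a\in\Act(s)$ moves the agent from $s$ to $s'$ with probability $\mathcal{P}_{s,a,s'}$.
\end{definition}

\begin{definition}
A \textit{stationary policy} $\pi$ assigns to each state $s$ a distribution on $\Act(s)$. It \textit{randomizes} in $s$ if this distribution is not a point mass. It is \textit{deterministic} if it randomizes nowhere, and then $\pi(s)$ denotes its action. The set of stationary deterministic policies is $\Pi^{SD}$.
\end{definition}

Let $s_t$ and $a_t$ be the state and action at time $t\geq1$. Let $B\subseteq S$ be a set of absorbing target states, and let $T$ be the number of transitions made before $B$ is reached. We denote by $x_s$ the maximum probability, over all policies, of reaching $B$ from $s$. Following \cite{savas}, we set $S_0:=\{s:x_s=0\}$, $S_r:=S\setminus(B\cup S_0)$, and
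\begin{align*}
\Act_{\max}(s):=\Big\{a\in\Act(s): x_s=\sum_{s'}\mathcal{P}_{s,a,s'}x_{s'}\Big\}.
\end{align*}

\begin{prop}\label{prop_reach}\cite[Section 10.6.1]{baier}
We have $x_s\geq\sum_{s'}\mathcal{P}_{s,a,s'}x_{s'}$ for all $a\in\Act(s)$. Some $\pi^0\in\Pi^{SD}$ attains $x_s$ from every state $s$. The values $x_s$ and such a policy are computable in polynomial time.
\end{prop}

\section{Problem Statement}
Given nonnegative costs $c(s,a)$ and $\beta\in(0,1)$, let
\begin{align*}
J(\pi):=\E^{\pi}\Big[\sum_{t=1}^{\infty}\beta^{t-1}c(s_t,a_t)\Big].
\end{align*}
A policy is \textit{feasible} if it reaches $B$ from $s_1$ with probability $x_{s_1}$. We study the problem of \cite[Section VII]{savas}, namely,
\begin{align}\label{problem}
J^{\star}:=\min\{J(\pi):\pi\in\Pi^{SD}\text{ is feasible}\}.
\end{align}
Let $\Delta$ be the difference between the largest and the smallest cost.

\begin{definition}
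An algorithm has \textit{error} $\theta$ if, on every instance, it returns a feasible $\pi\in\Pi^{SD}$ with $J(\pi)\leq J^{\star}+\theta\Delta$.
\end{definition}

Returning an arbitrary feasible policy gives error $1/(1-\beta)$. For each fixed $\beta$, we seek the least error achievable in polynomial time.

Let $J_k(\pi)$ be the expected discounted cost of the first $k$ steps. All our algorithms use the following bound, valid for any two policies:
\begin{align}\label{trunc}
J(\pi)-J(\pi')\leq J_k(\pi)-J_k(\pi')+\frac{\beta^k\Delta}{1-\beta}.
\end{align}

\section{An Approximation Algorithm}
In this section, we minimize $J_2$ exactly over the feasible policies in $\Pi^{SD}$. We first turn feasibility into a connectivity condition and then optimize under that condition.

\subsection{Proper policies}
Adapting a notion from \cite{bertsekas}, we call $\pi\in\Pi^{SD}$ \textit{proper} if every state $s$ satisfies $\pi(s)\in\Act_{\max}(s)$ and has a path to $B\cup S_0$ under $\pi$.

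\begin{lemma}\label{lem_proper}
Every proper policy is feasible. Every feasible $\pi\in\Pi^{SD}$ agrees with a proper policy on all states reachable from $s_1$ under $\pi$.
\end{lemma}
\pf Under a proper policy, $(x_{s_t})$ is a bounded martingale, and the agent almost surely enters one of the closed sets $B$ and $S_0$. It therefore reaches $B$ with probability $\lim_t\E[x_{s_t}]=x_{s_1}$.

Now let $\pi$ be feasible. The sequence $\E^{\pi}[x_{s_t}]$ starts at $x_{s_1}$ and is nonincreasing. It is bounded below by the probability of reaching $B$, so it is constant. Hence, $\pi(s)\in\Act_{\max}(s)$ in every reachable state. Every reachable $s\in S_r$ also has a path to $B$ under $\pi$, since otherwise switching to $\pi^0$ on the first visit to $s$ would give a probability above $x_{s_1}$.

The same argument, applied from each initial state, shows that $\pi^0$ is proper. Use $\pi$ on its reachable states and $\pi^0$ elsewhere. The resulting policy is proper, because a path of $\pi^0$ can be followed until it meets $B\cup S_0$ or a state reachable under $\pi$. $\Box$

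\subsection{Policy synthesis}
For each $a\in\Act_{\max}(s_1)$, we build a directed multigraph $G_a$ on $S\cup\{o\}$, where $o$ is a new vertex. Allow only $a$ in $s_1$, and allow the actions $\Act_{\max}(s)$ in every other state $s$. For each state $s$ and allowed action $a'$, add the following arcs:
\begin{itemize}
\item if $s\in S_r$, an arc from $s$ to each $s'\neq s$ with $\mathcal{P}_{s,a',s'}>0$;
\item if $s\in B\cup S_0$, an arc from $s$ to $o$.
\end{itemize}
These arcs have label $a'$ and weight $\mathcal{P}_{s_1,a,s}\,c(s,a')$.

An \textit{arborescence} selects one outgoing arc at every $s\in S$ so that every state has a path to $o$. In polynomial time, one can find an arborescence of minimum weight $W_a$ or decide that none exists \cite{edmonds}. In the latter case, set $W_a:=\infty$. The algorithm chooses $a$ minimizing $c(s_1,a)+\beta W_a$ and returns the policy $\widehat{\pi}$ given by the labels of the corresponding arborescence.

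\subsection{Suboptimality analysis}
\begin{thm}\label{thm_alg}
The policy $\widehat{\pi}$ is computed in polynomial time, is feasible, and satisfies
\begin{align*}
J(\widehat{\pi})\leq J^{\star}+\frac{\beta^2}{1-\beta}\Delta.
\end{align*}
\end{thm}
\pf The labels of an arborescence of $G_a$ with weight $W$ form a proper policy $\pi$ with $\pi(s_1)=a$ and $J_2(\pi)=c(s_1,a)+\beta W$. Every proper $\pi$ with $\pi(s_1)=a$ arises in this way: keep the arcs labeled according to $\pi$, and select at each state the first arc of a path to $o$ with the fewest arcs. Thus, $\widehat{\pi}$ minimizes $J_2$ over the proper policies. By Lemma~\ref{lem_proper}, it is feasible and minimizes $J_2$ over all feasible policies in $\Pi^{SD}$. The bound follows from \eqref{trunc}. $\Box$

For comparison, the algorithm in \cite{savas} minimizes an undiscounted surrogate, in which every visit to a state is discounted as if it occurred at the earliest possible time. Suppose that $s_1$ offers two routes. The first reaches $B$ in $k$ steps of unit cost. The second takes $k$ free steps to a state of unit cost, which moves to $B$ with probability $\beta^k(1-\beta)$ and otherwise loops. The surrogate values are $(1-\beta^k)/(1-\beta)$ and $1/(1-\beta)$. That algorithm therefore takes the first route and loses at least $(1-2\beta^k)/(1-\beta)$, so its worst-case error is the trivial $1/(1-\beta)$. It may still do better on particular instances, and one can always return the cheaper of the two policies.

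\section{Optimality of the Approximation Algorithm}\label{sec_hard}
We now show that the error in Theorem~\ref{thm_alg} cannot be reduced. We construct an MDP in which the route to the target passes through a sequence of gates, each with two lanes. To keep a lane open, a policy must give up the free actions on that lane. One lane contains states visited at time 2, and the other contains states visited later. Free steps at later times thus have to be paid for at time 2, and we make it NP-hard to profit from this exchange.

\subsection{Label cover and a decoding lemma}
\begin{definition}
A \textit{label cover} instance consists of a bipartite graph $(U,V,E)$ without isolated vertices, finite sets $\Sigma$ and $\Gamma$, and a map $\psi_e:\Sigma\to\Gamma$ for each edge $e$. A labeling $\ell$ maps $U$ to $\Sigma$ and $V$ to $\Gamma$. It satisfies $e=(u,v)$ if $\psi_e(\ell(u))=\ell(v)$. The \textit{value} of the instance is the largest fraction of edges satisfied by a labeling.
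\end{definition}

\begin{prop}\label{prop_lc}\cite{almss,raz}
For every $\delta\in(0,1)$, there are fixed sets $\Sigma$ and $\Gamma$ for which it is NP-hard to distinguish instances of value 1 from instances of value at most $\delta$.
\end{prop}

Let $q\geq2$ be an integer, and let $\mathcal{H}$ be the set of all maps $h:\Gamma\to[q]$. A \textit{key} is a triple $(v,h,b)\in V\times\mathcal{H}\times[q]$. For a set $K$ of keys, $u\in U$, and $\sigma\in\Sigma$, define
\begin{align*}
\gamma_K(u)&:=\Pr[(v,h,b)\in K],\\
\mu_K(u,\sigma)&:=\Pr[(v,h,h(\psi_e(\sigma)))\in K],\\
r_K(u)&:=\max_{\sigma\in\Sigma}|\mu_K(u,\sigma)-\gamma_K(u)|.
\end{align*}
Here, the edge $e=(u,v)$ at $u$, the map $h\in\mathcal{H}$, and the symbol $b\in[q]$ are independent and uniform. We write $\E_u$ for the expectation over the endpoint $u\in U$ of a uniform edge.

The next lemma says that, in an instance of small value, no choice of labels hits $K$ much more often than a random key does. The encoding is the long code of \cite{bgs}, and decoding by squared coefficients is a standard technique \cite{hastad}.

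\begin{lemma}\label{lem_decode}
If the value is at most $\delta$, then $\E_u[r_K(u)]\leq\sqrt{q\delta}$ for every set $K$ of keys.
\end{lemma}
\pf For $\tau\in\Gamma$, let $\varphi_{\tau}(h,b):=q\mathbf{1}[h(\tau)=b]-1$. Under the uniform measure on $\mathcal{H}\times[q]$, these functions are pairwise orthogonal and have squared norm $q-1$. Put
\begin{align*}
f_v(\tau):=\E_{h,b}\big[\mathbf{1}[(v,h,b)\in K]\,\varphi_{\tau}(h,b)\big].
\end{align*}
Bessel's inequality gives $\sum_{\tau}f_v(\tau)^2\leq q$. Moreover, $\mu_K(u,\sigma)-\gamma_K(u)$ is the average of $f_v(\psi_e(\sigma))$ over the edges $e=(u,v)$ at $u$.

Give each $u$ a label $\sigma_u$ attaining $r_K(u)$. Give each $v$ a random label that equals $\tau$ with probability at least $f_v(\tau)^2/q$, for every $\tau$. The expected fraction of satisfied edges is at most $\delta$. Two applications of Jensen's inequality then give
\begin{align*}
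q\delta\geq\E_e[f_v(\psi_e(\sigma_u))^2]\geq\E_u[r_K(u)^2]\geq(\E_u[r_K(u)])^2.\quad\Box
\end{align*}

\subsection{Constructing the MDP}
Fix $\beta,\epsilon,\kappa\in(0,1)$. Choose integers $q$ and $H$ with
\begin{align}\label{params}
q\geq\frac{3}{\epsilon(1-\beta)},\qquad\beta^H\leq\frac1q,
\end{align}
and set $L:=qH$, $\lambda:=1/(qL^2)$, and $\delta:=\lambda^2/q$. Take an instance from Proposition~\ref{prop_lc} for this $\delta$. The construction uses one more integer $R$, which we choose below. A \textit{delay path} is a deterministic path of $H$ new states, each with a single action.

\textit{Gates.} A gate is a tuple $(i,v,h,b)$, where $i\in[L]$ is its \textit{layer} and $(v,h,b)$ is a key. Number the gates $1,\ldots,G$ in nondecreasing order of layer. Gate $g$ has a \textit{junction} state $w_g$. The only target state is $w_{G+1}$.

\textit{Lanes.} For all $i\in[L]$, $e=(u,v)\in E$, and $h\in\mathcal{H}$, we introduce
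\begin{itemize}
\item an \textit{entry type} $(i,e,h,b)$ for each $b\in[q]$, belonging to the gate $(i,v,h,b)$;
\item a \textit{test type} $(i,e,h,\sigma)$ for each $\sigma\in\Sigma$, belonging to the gate $(i,v,h,h(\psi_e(\sigma)))$.
\end{itemize}
There are $R$ states of each type. The entry states of a gate, in any fixed order, form its \textit{entry lane}. Its test states form its \textit{test lane}, which may be empty.

\textit{Advancing.} The junction $w_g$ has one action for each of its two lanes. This action leads to the first state of the lane, or to $w_{g+1}$ if the lane is empty. Every lane state has an action \textit{advance}. It leads through a delay path of its own to the next state of the lane, or to $w_{g+1}$ from the last state.

\textit{Dropping.} An entry state also has an action \textit{drop}$(\sigma)$ for every $\sigma\in\Sigma$. A test state has the action \textit{drop}$(\sigma)$ only for the label $\sigma$ in its type. Suppose that this action is taken in a state of layer $i$ whose edge has the endpoint $u\in U$. If $i\geq2$, an edge $e'$ at $u$ and a map $h'\in\mathcal{H}$ are drawn independently and uniformly, and the agent moves to a uniform state of the test type $(i-1,e',h',\sigma)$. If $i=1$, the agent moves through a common delay path to $w_1$.

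\textit{Initial state and costs.} The only action of $s_1$ leads to a uniform entry state. This action, all drops, and the loop at the target have cost 0. All other actions have cost 1.

Always advancing leads to the target, so $x_s=1$ for all $s$. Assign \textit{level} $g$ to the junction, lanes, and delay paths of gate $g$. Assign level 0 to the common delay path and level $G+1$ to the target. Every drop decreases the level. Every transition that increases the level goes from some level $g$ to $w_{g+1}$.

It remains to choose $R$. Let $N=\Theta(|E|)$ be the number of states obtained for $R=1$, and set $R:=N^{\lceil2/\kappa\rceil}$. Then $|S|\leq NR$, so the construction takes polynomial time, and $|S|^{1-\kappa}\leq NR^{1-\kappa}\leq R/N$. Taking disjoint copies of the label cover instance preserves its value. We may therefore assume that $N$ is large enough for
\begin{align}\label{Rlarge}
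\lambda R\geq|S|^{1-\kappa}+\ln|S|.
\end{align}

\subsection{Instances of value one}
\begin{lemma}\label{lem_yes}
If the value is 1, then some $\pi\in\Pi^{SD}$ satisfies $J(\pi)\leq\epsilon$ and $T\leq|S|$ with probability one.
\end{lemma}
\pf Let $\ell$ satisfy all edges. Call a gate $(i,v,h,b)$ \textit{marked} if $b=h(\ell(v))$. In a marked gate, $\pi$ selects the entry lane, advances in all entry states, and drops in all test states. In an unmarked gate, it selects the test lane, advances in all test states, and takes drop$(\ell(u))$ in each entry state with edge $(u,v)$.

From any junction, the agent advances to the target without dropping. The same holds from $s_2$ if its gate is marked, which has probability $1/q$. Otherwise, the agent takes drop$(\ell(u))$ at time 2. Since $\psi_{e'}(\ell(u))=\ell(v')$ for every edge $e'=(u,v')$, each test state into which it drops belongs to a marked gate. It thus drops once in each layer $i,i-1,\ldots,1$, where $i$ is the layer of $s_2$, and then advances from $w_1$ to the target. In neither case is a state repeated before the target, so $T\leq|S|$.

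The probability that $i<H$ is at most $H/L=1/q$. Hence, the first $H$ steps are free with probability at least $1-2/q$, and
\begin{align*}
J(\pi)\leq\frac{2/q+\beta^H}{1-\beta}\leq\epsilon.\qquad\Box
\end{align*}

\subsection{Instances of small value}
Let $\pi$ be a feasible stationary policy, possibly randomized. Let $p(s)$ be its probability of dropping in the lane state $s$. We call a lane \textit{clear} if the sum of $p(s)$ over the lane is at most $\lambda R$. For any type in a clear lane, a uniform state of that type drops with probability at most $\lambda$.

\begin{lemma}\label{lem_clear}
If some gate has no clear lane, then $\pi$ randomizes in more than $|S|^{1-\kappa}$ states and $\E^{\pi}[T]\geq\exp(|S|^{1-\kappa})$.
\end{lemma}
\pf Let $g$ be such a gate. Its entry lane is not clear, so the agent drops from this lane at time 2 with probability at least $\lambda R/|S|\geq1/|S|$. The agent is then below level $g$. To reach the target, it must visit $w_g$ and advance through an entire lane. A failed attempt ends with a drop below level $g$.

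For either lane, an attempt succeeds with probability $\prod_s(1-p(s))\leq\exp(-\lambda R)$. The expected number of attempts is therefore at least $\exp(\lambda R)$, and $\E^{\pi}[T]\geq\exp(\lambda R)/|S|$.

Since $\pi$ is feasible, one of the two lanes has $p(s)<1$ in all its states. This lane is not clear, so more than $\lambda R$ of its states have $0<p(s)<1$. Both claims now follow from \eqref{Rlarge}. $\Box$

The next lemma is the central step. It shows that the agent gains essentially one free step after time 1, however the open lanes are distributed over the layers.

\begin{lemma}\label{lem_no}
If the value is at most $\delta$ and every gate has a clear lane, then $J(\pi)\geq\beta^2/(1-\beta)-\epsilon$.
\end{lemma}
\pf Let $K_j$ be the set of keys whose gate in layer $j$ has a clear entry lane. All other gates of layer $j$ have a clear test lane. We write $\gamma_j$, $\mu_j$, and $r_j$ for the functions associated with $K_j$. Lemma~\ref{lem_decode} gives $\E_u[r_j(u)]\leq\lambda$.

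Let $Z$ be the number of consecutive drops starting at time 2. Condition on the layer $i$ of $s_2$ and on the endpoint $u\in U$ of its edge. Then $Z\leq i$, and $u$ does not change during these drops.

With probability $\gamma_i(u)$, the state $s_2$ lies in a clear entry lane. The first drop therefore has probability at most $1-\gamma_i(u)+\lambda$. Suppose next that the agent takes drop$(\sigma)$ into layer $j$. Whatever the preceding history, the key of the new gate is in $K_j$ with probability $\mu_j(u,\sigma)$. Otherwise, the new state lies in a clear test lane. The conditional probability of a further drop is thus at most
\begin{align*}
\mu_j(u,\sigma)+\lambda\leq\gamma_j(u)+r_j(u)+\lambda.
\end{align*}
In a product of numbers from $[0,1]$, raising one factor by $\eta$ raises the product by at most $\eta$. Hence, for $1\leq k\leq i$,
\begin{align}
\Pr[Z\geq i-k+1\mid i,u]\leq{}&(1-\gamma_i(u))\prod_{j=k}^{i-1}\gamma_j(u)\nonumber\\
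&+\sum_{j=1}^{L}(r_j(u)+\lambda).\label{tail}
\end{align}
For fixed $k$ and $u$, the first term telescopes:
\begin{align*}
\sum_{i=k}^{L}(1-\gamma_i(u))\prod_{j=k}^{i-1}\gamma_j(u)=1-\prod_{j=k}^{L}\gamma_j(u)\leq1.
\end{align*}
The second term in \eqref{tail} has expectation at most $2\lambda L$. The layer $i$ is uniform on $[L]$ and independent of $u$. Summing \eqref{tail} over $k\leq i$ and averaging over $i$ and $u$, we obtain
\begin{align*}
\E^{\pi}[Z]\leq1+2\lambda L^2=1+2/q.
\end{align*}

At time $Z+2$, the agent either advances or is at the start of the common delay path. In both cases, it pays 1 at each of the times $Z+2,\ldots,Z+H+1$. At most $Z$ of the times $2,\ldots,H+1$ are therefore free, and each has discount weight at most $\beta$. Using \eqref{params}, we conclude that
\begin{align*}
J(\pi)&\geq\frac{\beta(1-\beta^H)}{1-\beta}-\beta\Big(1+\frac2q\Big)\\
&\geq\frac{\beta^2}{1-\beta}-\frac{3}{q(1-\beta)}\geq\frac{\beta^2}{1-\beta}-\epsilon.\qquad\Box
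\end{align*}

\subsection{The approximation threshold}
\begin{thm}\label{thm_hard}
Fix $\beta,\epsilon,\kappa\in(0,1)$ with $2\epsilon<\beta^2/(1-\beta)$. It is NP-hard to distinguish the following two cases.
\begin{enumerate}
\item[(Y)] Some $\pi\in\Pi^{SD}$ has $J(\pi)\leq\epsilon$ and reaches the target within $|S|$ steps with probability one.
\item[(N)] Every feasible stationary policy $\pi$ with $J(\pi)<\beta^2/(1-\beta)-\epsilon$ randomizes in more than $|S|^{1-\kappa}$ states and has $\E^{\pi}[T]\geq\exp(|S|^{1-\kappa})$.
\end{enumerate}
This holds for MDPs with costs in $\{0,1\}$, a single target state of zero cost, $x_s=1$ for all $s$, and a number of actions per state bounded in terms of $\beta$ and $\epsilon$.
\end{thm}
\pf Apply the above construction to Proposition~\ref{prop_lc}. By Lemma~\ref{lem_yes}, value 1 implies (Y). If the value is at most $\delta$, Lemma~\ref{lem_no} shows that a policy as in (N) has a gate with no clear lane. Lemma~\ref{lem_clear} then gives (N). $\Box$

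\begin{Corollary}\label{cor_main}
Suppose that P$\neq$NP, and fix $\beta\in(0,1)$.
\begin{enumerate}
\item[(a)] The least error achievable for \eqref{problem} in polynomial time is exactly $\beta^2/(1-\beta)$.
\item[(b)] If all costs lie in $[1,C]$ for a fixed $C>1$, the least polynomial-time approximation ratio for \eqref{problem} is exactly $1+\beta^2(C-1)$.
\item[(c)] Fix $\epsilon$ and $\kappa$ as in Theorem~\ref{thm_hard}. No polynomial-time algorithm finds, on all instances satisfying (Y), a feasible stationary policy of cost below $\beta^2/(1-\beta)-\epsilon$ that either randomizes in at most $|S|^{1-\kappa}$ states or has $\E^{\pi}[T]\leq2^{|S|^{1-\kappa}}$.
\end{enumerate}
\end{Corollary}
\pf The cost, reachability probability, and expected arrival time of a stationary policy are computable in polynomial time by solving linear systems. An algorithm as in (c) would therefore distinguish (Y) from (N).

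For (a), Theorem~\ref{thm_alg} gives the upper bound. An algorithm with a smaller error $\theta$ would contradict (c) for any $\epsilon$ with $\theta+2\epsilon<\beta^2/(1-\beta)$.

For (b), the upper bound follows from Theorem~\ref{thm_alg}, since $J^{\star}\geq1/(1-\beta)$ and $\Delta\leq C-1$. For the lower bound, replace each cost $c$ in Theorem~\ref{thm_hard} by $1+(C-1)c$. This replaces $J$ by $1/(1-\beta)+(C-1)J$. The ratio of the resulting bounds on $J^{\star}$ in cases (N) and (Y) tends to $1+\beta^2(C-1)$ as $\epsilon\to0$. $\Box$

\section{An Analysis Under Relaxed Reachability Constraints}
The algorithm of Theorem~\ref{thm_alg} uses the fact that maximum reachability is a connectivity condition. We now show that its guarantee is lost under any fixed relaxation. For $\rho\in(0,1)$, the \textit{$\rho$-relaxed problem} is \eqref{problem} with a policy counted as feasible when it reaches $B$ with probability at least $\rho x_{s_1}$. Errors are measured against the optimum of the relaxed problem.

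\begin{thm}\label{thm_relax}
Fix $\beta,\rho\in(0,1)$. The $\rho$-relaxed problem has a polynomial-time algorithm with error $\beta/(1-\beta)$. It has none with a smaller error unless P$=$NP.
\end{thm}
\pf For each $a\in\Act(s_1)$, delete the other actions of $s_1$ and compute the policy of Proposition~\ref{prop_reach} in the resulting MDP. Among the computed policies that meet the relaxed constraint, return one with the cheapest first action. It minimizes $J_1$, so \eqref{trunc} gives the upper bound.

For the lower bound, fix $\epsilon\in(0,1)$ and choose $q$ and $H$ as in \eqref{params}. Set $\delta:=q^{-3}$ and $\nu:=\rho/(2q)$, and take an instance from Proposition~\ref{prop_lc}. The MDP consists of $s_1$, the keys, the vertices in $U$, a hub, a target, an absorbing failure state, and two delay paths ending in the hub. Its actions are as follows.
\begin{itemize}
\item From $s_1$, the agent moves to the key $(v,h,b)$, where the edge $(u,v)$, the map $h$, and the symbol $b$ are independent and uniform.
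\item In a key, the action \textit{pay} leads to the first delay path. The action \textit{skip} leads to the second delay path with probability $\rho$, and otherwise to the failure state.
\item From the hub, the agent moves to the target with probability $\nu$, and otherwise to the endpoint $u\in U$ of a uniform edge.
\item In $u$, each action $\sigma\in\Sigma$ leads to the key $(v,h,h(\psi_e(\sigma)))$, where the edge $e=(u,v)$ at $u$ and the map $h$ are independent and uniform.
\end{itemize}
The action \textit{pay} and the actions on the first delay path have cost 1. All other costs are 0. Always paying reaches the target almost surely, so $x_{s_1}=1$.

Suppose that $\ell$ satisfies all edges. Choose $\ell(u)$ in each $u$, and pay exactly in the keys $(v,h,h(\ell(v)))$. The agent can then skip only at time 2, so it reaches the target with probability at least $\rho$. It does skip with probability $1-1/q$. Its cost is therefore at most $(1/q+\beta^H)/(1-\beta)\leq\epsilon$.

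Suppose instead that the value is at most $\delta$, and let $\pi\in\Pi^{SD}$ meet the relaxed constraint. Let $K$ be the set of keys in which it pays, and put $\zeta:=1-\E_u[\mu_K(u,\pi(u))]$. From the hub, the target is reached with probability
\begin{align*}
\frac{\nu}{\nu+(1-\nu)(1-\rho)\zeta}.
\end{align*}
Every path from $s_1$ to the target visits the hub, so this probability is at least $\rho$. Hence, $\zeta\leq\nu/(\rho(1-\nu))\leq1/q$. By Lemma~\ref{lem_decode}, the agent pays at time 2 with probability $\E_u[\gamma_K(u)]\geq1-2/q$. It follows that
\begin{align*}
J(\pi)\geq\Big(1-\frac2q\Big)\frac{\beta(1-\beta^H)}{1-\beta}\geq\frac{\beta}{1-\beta}-\epsilon.
\end{align*}
For small enough $\epsilon$, an algorithm with error below $\beta/(1-\beta)$ distinguishes the two cases. $\Box$

\section{An Analysis Over MDPs With Bounded Branching}
We return to the problem in \eqref{problem}. The MDPs of Section~\ref{sec_hard} have actions with many successors, and we now show that this is necessary. An MDP has \textit{branching} $d$ if every state-action pair has at most $d$ successors. Thus, $d=1$ means deterministic transitions. In this section, $\beta$ and $d$ are fixed, $n$ is the input length, and $\alpha:=\ln d/\ln(1/\beta)$.

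Our lower bounds assume the exponential time hypothesis (ETH) \cite{ip}. A \textit{2-CSP} instance has variables with domain $[D]$ and $m$ constraints, each of which lists the allowed pairs of values for two distinct variables.

\begin{prop}\label{prop_eth}
Assume ETH, and let $f$ be any computable function.
\begin{enumerate}
\item[(a)] \cite{marx,kmps} Satisfiability of 2-CSP cannot be decided in time $f(m)D^{o(m/\log m)}$.
\item[(b)] \cite{glrsw,bkm} There is a constant $\zeta_0\in(0,1)$ such that, for every $\eta\in(0,1)$, no algorithm running in time $f(m)D^{O(m^{\eta})}$ distinguishes satisfiable instances from those in which every assignment violates at least $\zeta_0m$ constraints.
\end{enumerate}
\end{prop}

\begin{thm}\label{thm_branch}
Consider \eqref{problem} on MDPs with branching $d$, with a desired error $\epsilon\in(0,1/2)$ given as input. Let $f$ be any computable function.
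\begin{enumerate}
\item[(a)] If $d=1$, error $\epsilon$ is achievable in time $n^{O(\log(1/\epsilon))}$. Under ETH, it is not achievable in time $f(\epsilon)n^{o(\log(1/\epsilon)/\log\log(1/\epsilon))}$.
\item[(b)] If $d\geq2$, error $\epsilon$ is achievable in time $n^{O(\epsilon^{-\alpha})}$. Under ETH, it is not achievable in time $f(\epsilon)n^{O(\epsilon^{-\alpha'})}$ for any $\alpha'\in(0,\alpha)$.
\end{enumerate}
\end{thm}
\pf \textit{Upper bounds.} Let $k$ be the least integer with $\beta^k/(1-\beta)\leq\epsilon$. Under a policy in $\Pi^{SD}$, at most $Q:=1+d+\cdots+d^{k-1}$ states can occur at times $1,\ldots,k$. The actions in these states determine $J_k$. Enumerate all such partial policies by choosing actions in breadth-first order. There are at most $|\Act|^Q$ of them. For each one, fix its actions and use Proposition~\ref{prop_reach} to find a feasible extension if there is one. By \eqref{trunc}, the extension with the least $J_k$ has error $\epsilon$. Finally, $Q=O(\log(1/\epsilon))$ if $d=1$, and $Q\leq d^k=O(\epsilon^{-\alpha})$ otherwise.

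\textit{Construction for the lower bounds.} We encode the value of a variable by the point at which a path changes between two rails. Related encodings by positions on parallel paths are used for directed cut problems \cite{pw}.

Take a 2-CSP instance with $m\geq2$ constraints and variables $1,\ldots,Y$, where $Y\leq2m$. Constraint $j$ involves variables $y_j>y_j'$ and allows the pairs in $C_j$, which we may assume to be nonempty. For each $j$ and $(p,p')\in C_j$, create four \textit{probe} states, in this order: an upper and a lower probe in the \textit{block} $(y_j,p)$, and then an upper and a lower probe in the block $(y_j',p')$.

Each variable $y$ has additional states $u_{y,p}$ and $l_{y,p}$ for $p\in[D]$. Its \textit{upper rail} lists, for $p=1,\ldots,D$, the state $u_{y,p}$ followed by the upper probes of block $(y,p)$. Its \textit{lower rail} lists, for $p=1,\ldots,D$, the lower probes of block $(y,p)$ followed by $l_{y,p}$. The target is $u_{Y+1,1}$. The actions are as follows.
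\begin{itemize}
\item Every rail state can \textit{advance} along its rail. The upper rail continues to $u_{1,1}$, and the lower rail continues to $u_{y+1,1}$.
\item The state $u_{y,p}$ can also \textit{cross} to $l_{y,p}$.
\item A \textit{selector} state $z_j$ has one action for each pair in $C_j$, leading to the first of the four probes of that pair.
\item Each probe can \textit{pass} to the next of its four probes. The fourth passes to the \textit{exit} of its constraint.
\end{itemize}
Add a delay path of $H$ states leading to $u_{1,1}$, with $H$ chosen below. Advancing in a probe costs 1, and every other action is free.

If $d=1$, let $s_1:=z_1$. The exit of constraint $j<m$ is $z_{j+1}$, and the last exit is the start of the delay path. Set $t_0:=5m$ and $\zeta:=1$.

If $d\geq2$, let $s_1$ be the root of a complete $d$-ary tree of depth $\lceil\log_dm\rceil$ with uniform transitions. Identify its leaves with the selectors as evenly as possible, so that each selector is reached with probability at least $1/(2m)$. Every exit is the start of the delay path. Set $t_0:=\lceil\log_dm\rceil+5$ and $\zeta:=\zeta_0$.

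In both cases, the MDP has branching $d$ and size polynomial in $m$ and $D$. Crossing whenever possible and otherwise advancing on the rails leads to the target, so $x_{s_1}=1$. Choose the constant $H$ so that $\beta^H/(1-\beta)<\zeta/4$, and put $\epsilon:=\zeta\beta^{t_0}/4$.

\textit{Satisfiable instances.} Let $\xi$ be a satisfying assignment. Select the pairs given by $\xi$, pass in the probes of the blocks $(y,\xi(y))$, cross in the states $u_{y,\xi(y)}$, and advance in all other rail states. The agent takes $t_0+H$ free steps to $u_{1,1}$. For each $y$, it then advances through the upper probes with $p<\xi(y)$ and the lower probes with $p>\xi(y)$. It reaches the target, so $J^{\star}\leq\beta^{t_0+H}/(1-\beta)<\epsilon$.

\textit{Decoding a cheap policy.} Let $\pi\in\Pi^{SD}$ be feasible with $J(\pi)<2\epsilon$. The probability of incurring a cost in the first $t_0$ steps is then less than $\zeta/2$. In particular, $u_{1,1}$ is reachable through the delay path, and $\pi$ has a path from there to the target. This path contains no selector. For $d\geq2$, no selector is reachable from the rails. For $d=1$, all selectors have already been visited, and repeating one would trap the agent in a cycle.

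Along this path, the variable index can therefore increase only by a move from $l_{y,D}$ to $u_{y+1,1}$. Fix $y$, and consider the segment between the first visit to $u_{y+1,1}$ and the last preceding visit to $u_{y,1}$. The segment stays on the rails of $y$ and moves from the upper to the lower rail exactly once. For some $p$, it does so by crossing in $u_{y,p}$ or by passing in an upper probe of block $(y,p)$. Define $\xi(y):=p$.

The segment shows that $\pi$ advances in all upper probes of the blocks $(y,p')$ with $p'<p$, and in all lower probes of the blocks with $p'>p$. Hence, $(y,\xi(y))$ is the only block of $y$ in which both an upper and a lower probe can pass. It follows that $\xi$ satisfies constraint $j$ whenever all four probes selected by $z_j$ pass.

If $d=1$, the first $t_0$ steps are free, so $\xi$ satisfies every constraint. If $d\geq2$, each violated constraint adds at least $1/(2m)$ to the probability of a cost in the first $t_0$ steps. Thus, $\xi$ violates fewer than $\zeta_0m$ constraints.

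An algorithm with error $\epsilon$ therefore solves the corresponding problem in Proposition~\ref{prop_eth}: accept if the returned policy costs less than $2\epsilon$. We have $\log(1/\epsilon)=\Theta(m)$ for $d=1$ and $\epsilon^{-\alpha}=\Theta(m)$ for $d\geq2$, which gives both lower bounds. $\Box$

\section{Conclusions and Discussions}
We determined the approximability of discounted cost minimization over stationary deterministic policies under a reachability constraint. Unless P$=$NP, the best polynomial-time error is $\beta^2/(1-\beta)$ when the target must be reached with maximum probability, and $\beta/(1-\beta)$ when a fixed smaller fraction of that probability suffices. In the worst case, an efficient algorithm can thus optimize two steps in the first setting and one step in the second. Randomized stationary policies can be found efficiently below the first threshold, but in general only at the price of exponentially long delays.

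Some questions remain open. The number of actions per state in Theorem~\ref{thm_hard} grows as $\epsilon\to0$, and we do not know the threshold for MDPs with two actions per state. For deterministic transitions, the upper and lower exponents in Theorem~\ref{thm_branch} differ by a factor of $\log\log(1/\epsilon)$. Finally, our results concern worst-case instances, and we have not evaluated the algorithms numerically.

\end{document}
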